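\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator*{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Hy}{\mathcal{H}}
\newcommand{\KL}[2]{\mathrm{KL}(#1\,\|\,#2)}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\rec}{\ell_\theta}

\title{Short Proofs of the Statistical Guarantees\\ for Variational Autoencoders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Statistical guarantees for Variational Autoencoders (VAEs) must cope with a
posterior that changes with the input. Mbacke, Clerc and Germain obtained a
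PAC-Bayesian bound for such posteriors, along with bounds on the Wasserstein
distance between the data and the distribution generated by a VAE. This note
gives short proofs of both results, with the original hypotheses and constants.
First, we show that the general bound is the evidence lower bound, summed over
the sample, together with one use of Markov's inequality. Then, we prove the
generation guarantees without PAC-Bayesian theory. This second proof also shows
that their Kullback--Leibler term can be deleted.
\end{abstract}

\section{Introduction}

A Variational Autoencoder \citep{kingma,rezende} consists of an encoder, which
maps each observation to a distribution over latent codes, and a decoder, which
maps codes back to observations. It is trained by balancing a reconstruction loss
against a Kullback--Leibler (KL) divergence to a prior. PAC-Bayesian bounds
\citep{mcallester,alquier} balance the same two quantities, but their classical
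form uses a single posterior for all observations.

\citet{mcg}, hereafter MCG, closed this gap. Their main theorem (Theorem~3.1) is
a PAC-Bayesian bound for conditional posteriors. Their principal application
(Theorems~5.2 and~5.4) controls the Wasserstein distance between the data
distribution and the output of a VAE. Our aim is to prove these statements with
as little machinery as possible.

\subsection{Related Works}

The proof of MCG goes through their Lemma~B.1. It draws $n$ auxiliary hypotheses
from the prior, factorizes an exponential moment over these hypotheses, and
applies the Donsker--Varadhan inequality to each factor. A second factorization
then returns to a single hypothesis. \citet{diffusion} adapt this argument to
diffusion models. Earlier, \citet{online} had obtained online bounds with one KL
term per observation. We have not found a shorter proof of the theorem of MCG in
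the literature.

Our tools for the general bound are classical. The evidence lower bound is the
basic inequality of variational inference \citep{jordan}, and the Jensen step
behind it is also the usual proof of the Donsker--Varadhan inequality. Its link
with PAC-Bayes is discussed by \citet{germain}. Combining exponential
inequalities for individual observations is a standard device
\citep{zhang,mhammedi}.

For generation, the closest ideas are the following. \citet{chen} bound the cost
of coupling the data independently with the generated distribution, and thereby
avoid the triangle inequality used by MCG. Their bound holds in expectation,
allows a trained decoder, and keeps a KL term. \citet{viallard}, following
\citet{amit}, prove generalization bounds for Lipschitz losses in which transport
to the prior replaces the change of measure. Section~\ref{sec-gen} combines these
two ideas.

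\subsection{Our Contributions}

We prove Theorem~3.1 of MCG directly, by attaching one number to each
observation. The proof has no auxiliary hypotheses, no product prior and no
intermediate lemma, and it uses only the inequalities of Markov and Jensen. It is
a distillation of the original argument, whose continuity step we keep.

For Theorems~5.2 and~5.4 of MCG we take a different route, based on the
concentration of one fixed Lipschitz function. It dispenses with the PAC-Bayesian
lemma, the regenerated distribution, the triangle inequality and convexity of
$W_1$, Kantorovich duality, and the formula for $W_2$ between Gaussians. The
resulting bound is stronger, since it has no KL term.

Section~\ref{sec-prelim} fixes the notation and Section~\ref{sec-main} proves the
general bound. Section~\ref{sec-rec} records its consequences for VAEs, and
Section~\ref{sec-gen} treats generation.

\section{Preliminaries}\label{sec-prelim}

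\subsection{Definitions and Notations}

The sample $S=(x_1,\dots,x_n)$ is drawn i.i.d.\ from a distribution $\mu$ on a
metric space $(\X,d)$. All functions are measurable, jointly so when they have
two arguments. As in MCG, the expectations that occur in a statement are presumed
to be defined. We set $\KL{\rho}{p}=\E_\rho\log(d\rho/dp)$ if $\rho\ll p$, and
$\KL{\rho}{p}=\infty$ otherwise. The law of $g(z)$ for $z\sim p$ is written
$g\sharp p$.

The Wasserstein distance $W_1(\mu,\nu)$ is the infimum of $\E d(x,y)$ over all
couplings of $\mu$ and $\nu$. We only use the fact that the independent coupling
is one of them:
\begin{equation}\label{eq-indep}
W_1(\mu,\nu)\le \E_{x\sim\mu}\,\E_{y\sim\nu}d(x,y).
\end{equation}

\subsection{Variational Autoencoders}

When we discuss VAEs, $\X$ is a subset of a Euclidean space and the prior is
$p=\mathcal N(0,I)$ on $\R^k$. The decoder $g_\theta:\R^k\to\X$ is
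$K_\theta$-Lipschitz and, as in MCG, does not depend on $S$. The reconstruction
loss is $\rec(z,x)=\norm{x-g_\theta(z)}$. It is $1$-Lipschitz in $x$ and
$K_\theta$-Lipschitz in $z$.

An encoder is a map $x\mapsto(m_\phi(x),s_\phi(x))\in\R^k\times\R^k_{\ge0}$. Its
posterior $q_x$ is the law of $m_\phi(x)+s_\phi(x)\odot\varepsilon$, where
$\varepsilon\sim p$ and $\odot$ is the coordinatewise product. Two such Gaussians
can be compared by giving them the same noise. For every $x\in\X$,
\begin{equation}\label{eq-noise}
\begin{split}
\bigl|\E\rec(m+s\odot\varepsilon,x)-\E\rec(m'+s'\odot\varepsilon,x)\bigr|
&\le K_\theta\E\norm{m-m'+(s-s')\odot\varepsilon}\\
&\le K_\theta\sqrt{\norm{m-m'}^2+\norm{s-s'}^2},
\end{split}
\end{equation}
where the second step is the Cauchy--Schwarz inequality.

\subsection{Two Classical Concentration Inequalities}\label{sec-conc}

This subsection is not needed for the general bound. Call $\mu$
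\emph{$v$-concentrated} if every $1$-Lipschitz $f:\X\to\R$ is integrable and
\begin{equation}\label{eq-conc}
\E_{x\sim\mu}e^{t(\E_\mu f-f(x))}\le e^{t^2v/2}\qquad\text{for all }t>0 .
\end{equation}
Both settings of MCG have this property, by the two textbook results that they
also cite.

\paragraph{Bounded instance spaces.} Hoeffding's lemma
\citep[Lemma~2.2]{blm} states that $\E e^{t(\E U-U)}\le e^{t^2\Delta^2/8}$ when
$U$ takes values in an interval of length $\Delta$. Hence $v=\Delta^2/4$ works
when $\X$ has diameter $\Delta$.

\paragraph{The manifold assumption.} Gaussian concentration
\citep[Theorem~5.5]{blm} states that
$\E e^{t(\E F(w)-F(w))}\le e^{t^2K_*^2/2}$ when $w$ is a standard Gaussian vector
and $F$ is $K_*$-Lipschitz. Taking $F=f\circ g^*$ shows that $v=K_*^2$ works when
$\mu=g^*\sharp\mathcal N(0,I)$ with $g^*$ a $K_*$-Lipschitz map.

\section{A Short Proof of the Bound with a Conditional Posterior}\label{sec-main}

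In this section, $\Hy$ is an arbitrary measurable space of hypotheses, $p$ is any
prior on $\Hy$, and $\ell:\Hy\times\X\to\R$ is any loss. A conditional posterior
$q$ assigns to each $x\in\X$ a distribution $q_x=q(\cdot\,|\,x)$ on $\Hy$.

\begin{assumption}\label{assum}
The posterior $q$ and the constant $K>0$ satisfy
\[
\Bigl|\E_{h\sim q_x}\ell(h,w)-\E_{h\sim q_y}\ell(h,w)\Bigr|\le K\,d(x,y)
\qquad\text{for all }x,y,w\in\X .
\]
\end{assumption}

MCG ask for a class $\mathcal E$ containing every $\ell(\cdot,w)$ such that
$\sup_{f\in\mathcal E}|\E_{q_x}f-\E_{q_y}f|\le Kd(x,y)$. As they observe, the two
conditions are equivalent: one can take $\mathcal E=\{\ell(\cdot,w):w\in\X\}$.
We abbreviate
\[
L(h)=\E_{x\sim\mu}\ell(h,x),\qquad
D(y)=\E_{x\sim\mu}d(x,y),\qquad
R(q)=\E_{x\sim\mu}\,\E_{h\sim q_x}\ell(h,x).
\]

\begin{theorem}[MCG, Theorem 3.1]\label{thm-main}
Fix $\delta\in(0,1)$ and $\lambda>0$, and let
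$M=\E_{h\sim p}\E_{x\sim\mu}e^{\frac\lambda n(L(h)-\ell(h,x))}$. There is an event
of probability at least $1-\delta$ on which every pair $(q,K)$ satisfying
Assumption~\ref{assum} obeys
\[
R(q)-\frac1n\sum_{i=1}^n\E_{h\sim q_{x_i}}\ell(h,x_i)
\le\frac1\lambda\Biggl[\sum_{i=1}^n\KL{q_{x_i}}{p}
+\frac{\lambda K}{n}\sum_{i=1}^nD(x_i)+\log\frac1\delta+n\log M\Biggr].
\]
\end{theorem}

\begin{proof}
We may assume $M<\infty$. Put $t=\lambda/n$ and
$Z(y)=\E_{h\sim p}e^{t(L(h)-\ell(h,y))}$. The product $\prod_iZ(x_i)$ has mean
$M^n$, so by Markov's inequality, with probability at least $1-\delta$,
\begin{equation}\label{eq-markov}
\sum_{i=1}^n\log Z(x_i)\le\log\frac1\delta+n\log M .
\end{equation}
Fix such a sample, and any $(q,K)$ for which the claimed bound is finite. For
$y\in\{x_1,\dots,x_n\}$ and $r=dq_y/dp$,
\begin{align}
\log Z(y)\ \ge\ \log\E_{h\sim q_y}\frac{e^{t(L(h)-\ell(h,y))}}{r(h)}
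\ &\ge\ t\E_{h\sim q_y}\bigl[L(h)-\ell(h,y)\bigr]-\KL{q_y}{p}\label{eq-elbo}\\
&\ge\ t\Bigl(R(q)-KD(y)-\E_{h\sim q_y}\ell(h,y)\Bigr)-\KL{q_y}{p}.\notag
\end{align}
The first step discards the set $\{r=0\}$, and the second is Jensen's inequality.
The third averages
$\E_{q_y}\ell(h,x)\ge\E_{q_x}\ell(h,x)-Kd(x,y)$ over $x\sim\mu$. Sum over the
sample, apply \eqref{eq-markov}, and divide by $\lambda=nt$.
\end{proof}

The third step exchanges two expectations. For nonnegative losses this is
Tonelli's theorem, and Remark~\ref{rem-fubini} checks that signed losses need no
extra hypothesis.

The proof can be read in the language of VAEs. Consider the latent variable model
with joint law $M^{-1}e^{t(L(h)-\ell(h,y))}\,p(dh)\,\mu(dy)$. Its marginal has
density $Z(y)/M$ with respect to $\mu$. Inequality \eqref{eq-elbo} is the evidence
lower bound of this model at $y$, and \eqref{eq-markov} says that its likelihood
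ratio against $\mu$ rarely exceeds $1/\delta$. The theorem is uniform in $q$
because the evidence does not involve $q$.

\section{Bounds for Reconstruction and Regeneration}\label{sec-rec}

We now take $\Hy=\R^k$ and $\ell=\rec$. If the encoder $(m_\phi,s_\phi)$ is
$K_\phi$-Lipschitz, then \eqref{eq-noise} is Assumption~\ref{assum} with
$K=K_\phi K_\theta$. Theorem~\ref{thm-main} thus gives Theorem~4.2 of MCG at
once. For explicit bounds, define the regenerated distribution
$\hat\mu=\frac1n\sum_ig_\theta\sharp q_{x_i}$ and the quantity
\[
B(\phi)=\frac1n\sum_{i=1}^n\E_{z\sim q_{x_i}}\rec(z,x_i)
+\frac1\lambda\Biggl[\sum_{i=1}^n\KL{q_{x_i}}{p}+\log\frac1\delta\Biggr]
+\frac{\lambda v}{2n}.
\]

\begin{corollary}\label{cor-rec}
Let $\mu$ be $v$-concentrated, $\delta\in(0,1)$ and $\lambda>0$. On an event of
probability at least $1-\delta$, every $K_\phi$-Lipschitz encoder satisfies
\[
W_1(\mu,\hat\mu)\le B(\phi)\qquad\text{and}\qquad
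R(q)\le B(\phi)+\frac{K_\phi K_\theta}{n}\sum_{i=1}^nD(x_i).
\]
\end{corollary}

\begin{proof}
Applying \eqref{eq-conc} to $\rec(z,\cdot)$ for each $z$ gives
$\frac n\lambda\log M\le\frac{\lambda v}{2n}$, so the second bound follows from
Theorem~\ref{thm-main}. By \eqref{eq-indep},
$W_1(\mu,\hat\mu)\le\frac1n\sum_i\E_{q_{x_i}}L$. Summing \eqref{eq-elbo} and
applying \eqref{eq-markov} bounds this by $B(\phi)$.
\end{proof}

With the values of $v$ from Section~\ref{sec-conc}, the first bound gives
Theorems~5.1 and~5.3 of MCG. The second gives their Theorem~4.3, since
$D\le\Delta$. Their Theorem~4.4 also uses a tail estimate for $\sum_iD(x_i)$,
which we do not revisit.

\section{Bounds for Generation without PAC-Bayes}\label{sec-gen}

The generated distribution $g_\theta\sharp p$ depends on neither the sample nor
the encoder. We can therefore apply concentration at the prior, and bring in the
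encoder afterwards. Let $\mathbf 1=(1,\dots,1)\in\R^k$.

\begin{theorem}\label{thm-gen}
Let $\mu$ be $v$-concentrated, $\delta\in(0,1)$ and $\lambda>0$. On an event of
probability at least $1-\delta$, every encoder satisfies
\[
W_1(\mu,g_\theta\sharp p)\le\frac1n\sum_{i=1}^n
\Bigl[\E_{z\sim q_{x_i}}\rec(z,x_i)
+K_\theta\sqrt{\norm{m_\phi(x_i)}^2+\norm{s_\phi(x_i)-\mathbf 1}^2}\Bigr]
+\frac1\lambda\log\frac1\delta+\frac{\lambda v}{2n}.
\]
\end{theorem}

\begin{proof}
The function $f(x)=\E_{z\sim p}\rec(z,x)$ is finite and $1$-Lipschitz. By
\eqref{eq-conc} with $t=\lambda/n$, the product $\prod_ie^{t(\E_\mu f-f(x_i))}$
has mean at most $e^{\lambda^2v/(2n)}$. By \eqref{eq-indep} and Markov's
inequality, with probability at least $1-\delta$,
\begin{equation}\label{eq-prior}
W_1(\mu,g_\theta\sharp p)\le\E_\mu f
\le\frac1n\sum_{i=1}^nf(x_i)+\frac1\lambda\log\frac1\delta+\frac{\lambda v}{2n}.
\end{equation}
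For any encoder, \eqref{eq-noise} with $(m',s')=(0,\mathbf 1)$ shows that
$f(x_i)$ is at most the $i$-th bracket in the statement.
\end{proof}

Adding the nonnegative term $\frac1\lambda\sum_i\KL{q_{x_i}}{p}$ to the right-hand
side gives exactly Theorem~5.2 of MCG when $v=\Delta^2/4$, and their Theorem~5.4
when $v=K_*^2$. Without this term, $\lambda$ can be chosen optimally in advance.
The last two terms then equal $\sqrt{2v\log(1/\delta)/n}$.

\section{Discussion and Conclusion}

\paragraph{The role of the encoder.} The collapsed encoder $m_\phi\equiv0$,
$s_\phi\equiv\mathbf 1$ turns each bracket of Theorem~\ref{thm-gen} into $f(x_i)$,
and its KL terms vanish. It therefore minimizes the generation bound on every
sample, with or without the KL term. This is why no change of measure was needed.

\paragraph{The size of the generation bound.} If $x,x'\sim\mu$ are independent,
the triangle inequality gives $\E\norm{x-x'}\le2\E_\mu f$. On the event
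\eqref{eq-prior}, the bound is thus at least $\frac12\E\norm{x-x'}$, even when
$g_\theta\sharp p=\mu$. Only its deviation terms decay like $n^{-1/2}$. This
limitation is shared by the original bounds.

\paragraph{Conclusion.} Both results follow from Markov's inequality for one
function chosen before the sample is drawn, and from a deterministic comparison at
each observation. For the general bound, the function is $\log Z$ and the
comparison is the evidence lower bound. For generation, the function is $f$ and
the comparison is \eqref{eq-noise}. Proposition~\ref{prop-nec} shows that the
general bound in turn implies both of its ingredients, so any proof of it must
establish them in some form.

\begin{thebibliography}{99}

\bibitem[Alquier(2021)]{alquier}
P.~Alquier. User-friendly introduction to PAC-Bayes bounds. arXiv:2110.11216,
2021.

\bibitem[Amit et~al.(2022)]{amit}
R.~Amit, B.~Epstein, S.~Moran and R.~Meir. Integral probability metrics PAC-Bayes
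bounds. \emph{NeurIPS}, 2022. arXiv:2207.00614.

\bibitem[Boucheron et~al.(2013)]{blm}
S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities: A
Nonasymptotic Theory of Independence}. Oxford University Press, 2013.

\bibitem[Chen et~al.(2025)]{chen}
Q.~Chen, J.~Zhu and F.~Shkurti. Generalization in VAE and diffusion models: a
unified information-theoretic analysis. \emph{ICLR}, 2025. arXiv:2506.00849.

\bibitem[Germain et~al.(2016)]{germain}
P.~Germain, F.~Bach, A.~Lacoste and S.~Lacoste-Julien. PAC-Bayesian theory meets
Bayesian inference. \emph{NeurIPS}, 2016.

\bibitem[Haddouche and Guedj(2022)]{online}
M.~Haddouche and B.~Guedj. Online PAC-Bayes learning. \emph{NeurIPS}, 2022.
arXiv:2206.00024.

\bibitem[Jordan et~al.(1999)]{jordan}
M.~I. Jordan, Z.~Ghahramani, T.~S. Jaakkola and L.~K. Saul. An introduction to
variational methods for graphical models. \emph{Machine Learning}, 37:183--233,
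1999.

\bibitem[Kingma and Welling(2014)]{kingma}
D.~P. Kingma and M.~Welling. Auto-encoding variational Bayes. \emph{ICLR}, 2014.

\bibitem[Mbacke et~al.(2023)]{mcg}
S.~D. Mbacke, F.~Clerc and P.~Germain. Statistical guarantees for variational
autoencoders using PAC-Bayesian theory. \emph{NeurIPS}, 2023. arXiv:2310.04935.

\bibitem[Mbacke and Rivasplata(2024)]{diffusion}
S.~D. Mbacke and O.~Rivasplata. A note on the convergence of denoising diffusion
probabilistic models. \emph{TMLR}, 2024. arXiv:2312.05989.

\bibitem[McAllester(1999)]{mcallester}
D.~A. McAllester. Some PAC-Bayesian theorems. \emph{Machine Learning},
37:355--363, 1999.

\bibitem[Mhammedi et~al.(2019)]{mhammedi}
Z.~Mhammedi, P.~Gr\"unwald and B.~Guedj. PAC-Bayes un-expected Bernstein
inequality. \emph{NeurIPS}, 2019.

\bibitem[Rezende et~al.(2014)]{rezende}
D.~J. Rezende, S.~Mohamed and D.~Wierstra. Stochastic backpropagation and
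approximate inference in deep generative models. \emph{ICML}, 2014.

\bibitem[Viallard et~al.(2023)]{viallard}
P.~Viallard, M.~Haddouche, U.~\c{S}im\c{s}ekli and B.~Guedj. Learning via
Wasserstein-based high probability generalisation bounds. \emph{NeurIPS}, 2023.
arXiv:2306.04375.

\bibitem[Zhang(2006)]{zhang}
T.~Zhang. Information-theoretic upper and lower bounds for statistical
estimation. \emph{IEEE Transactions on Information Theory}, 52(4):1307--1321,
2006.

\end{thebibliography}

\appendix

\section{Additional Results and Remarks}

\subsection{Signed losses}

\begin{remark}\label{rem-fubini}
The exchange of expectations in the proof of Theorem~\ref{thm-main} is also made
by MCG. It is valid whenever $M$ and $\KL{q_y}{p}$ are finite, which is the only
case in which we use it.

Let $u(h,x)=t(L(h)-\ell(h,x))$. Young's inequality gives
$ru^+\le r\log r-r+1+e^{u}$. Integrating against $p\otimes\mu$ yields
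$\E_{q_y\otimes\mu}u^+\le\KL{q_y}{p}+M<\infty$. Each $u(h,\cdot)$ has mean zero,
so $\E_{q_y\otimes\mu}|u|=2\E_{q_y\otimes\mu}u^+<\infty$. In particular,
$u(\cdot,x)$ is $q_y$-integrable for some $x$. So is $\ell(\cdot,x)$, by
Assumption~\ref{assum}, and hence so is $L$. Therefore $\ell=L-u/t$ is integrable
under $q_y\otimes\mu$, and Fubini's theorem applies.
\end{remark}

\subsection{The general bound implies its two ingredients}

The following proposition is not used in any of the proofs above.

\begin{proposition}\label{prop-nec}
Theorem~\ref{thm-main} implies both of the following statements.
\begin{enumerate}
\item If $f$ is $\mu$-integrable, then
$\sum_if(x_i)\le\log\frac1\delta+n\log\E_\mu e^f$ with probability at least
$1-\delta$.
\item If $f:\Hy\to\R$ is bounded, then
$\E_\rho f-\KL{\rho}{p}\le\log\E_pe^f$ for all distributions $\rho,p$ on $\Hy$.
\end{enumerate}
\end{proposition}

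\begin{proof}
In both parts we use a bounded metric, replacing $d$ by $\min(d,1)$ if needed, and
a posterior that does not depend on $x$. Every $K>0$ is then admissible, so the
term involving $D$ can be dropped. For the first statement, let $\Hy$ be a single
point, $\ell=-f$ and $\lambda=n$.

For the second, add a constant so that $f\ge0$, and fix $\eta\in(0,\frac12)$. Take
$\X=\{0,1\}$ with $\mu(\{0\})=\eta$, and set $\ell(h,1)=-f(h)$ and
$\ell(h,0)=\frac{1-\eta}{\eta}f(h)$. Choose $q_x=\rho$, $n=\lambda=1$ and
$\delta=1-2\eta$. Then $L=0$, $R(q)=0$ and $M\le\E_pe^f$. The event in the theorem
has probability at least $2\eta>\mu(\{0\})$, so it contains the sample $x_1=1$.
For this sample the theorem gives
\[
\E_\rho f\le\KL{\rho}{p}+\log\frac1{1-2\eta}+\log\E_pe^f .
\]
Letting $\eta\to0$ finishes the proof.
\end{proof}

\end{document}
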